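\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,a4}

\def\SX{{\mathscr X}}
\def\SB{{\mathscr B}}
\def\Xb{\mathbf{X}}
\def\Yb{\mathbf{Y}}
\def\Zb{\mathbf{Z}}
\def\Cb{\mathbf{C}}
\def\RR{\mathbb{R}}
\DeclareMathOperator{\CR}{\mathsf{CR}}
\DeclareMathOperator{\PR}{\mathsf{PR}}
\DeclareMathOperator{\eff}{\mathsf{eff}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\carre}{\mbox{}~\hfill\rule{2mm}{2mm}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Incremental space-filling design in convex domains:\\ improving upon the 50\% guarantee of coffee-house design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coffee-house design and its boundary-phobic version with parameter $\beta$ generate nested designs whose covering and packing efficiencies are at least $1/2$ at every size $n$. We show that $1/2$ can be exceeded in every convex body of $\RR^d$, $d\geq2$, for both criteria and all sizes at once. For finite $\beta$ the algorithm needs no modification. Its worst-case efficiency for the $\beta$-spacing criteria is $1/2+\Theta((1+\beta)^{-2})$, uniformly in $d\geq 2$, and at size $n$ it tends to an explicit constant $c(\beta)$, with $c(1)=5/8$, when $n\to\infty$ and $\log n=o(d)$. For the covering and packing radii themselves ($\beta=\infty$), there exists a sequence with both efficiencies at least $1/2+\gamma$ and mesh-ratio at most $2+\varepsilon$, where $\gamma>0$ depends only on $d$ and $\varepsilon$. The gains proved in full generality are very small. For $d\geq4$ and each criterion taken separately, there also exist sequences that stay above $1/2$ at all sizes and whose efficiency as $n\to\infty$ is $1-O(1/d)$ for covering and $1-O((\log d)/d)$ for packing.

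{\bf keywords} Covering; Packing; Spacing; Greedy algorithm; Nested designs; Space-filling design
\end{abstract}

\section{Introduction and motivation}

When the budget of a computer experiment is not known in advance, the design must be an ordered sequence all of whose prefixes fill the domain well. Optimal designs of different sizes are not nested, so some efficiency is lost. This paper asks how much can be guaranteed, at all sizes simultaneously, when the domain is only known to be convex.

\paragraph{Background.}
The coffee-house algorithm repeatedly adds a point farthest from the current design. By an argument of Gonzalez \cite{Gonzalez}, it is 50\% efficient for the covering radius and for the packing radius. Nogales G\'omez, Pronzato and Rendas \cite[Theorem~2]{NPR} extended this guarantee to criteria $S_\beta$ and $P_\beta$ that penalize proximity to the boundary: in any convex body, their boundary-phobic algorithm (see also \cite{SA}) has both efficiencies at least $1/2$ and mesh-ratio at most 2. Pronzato and Zhigljavsky \cite{PZ} then proved that no infinite sequence keeps the usual mesh-ratio below a constant smaller than 2, and obtained efficiency $a/2$ for greedy rules relaxed by a factor $a\leq1$. Exact implementations on polytopes are given in \cite{YG}.

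Better efficiencies are known for particular domains. In dimension one they come from logarithmic sequences, which go back to de Bruijn and Erd\H{o}s \cite{dBE}. Chen, Li and Li \cite{CLL} study the incremental maximization of $P_1$ under the name of online dispersion. They obtain the optimal efficiency $1/(2\log2)$ on a segment and $1/1.591$ on a square, but their bound for general polytopes is that of the greedy algorithm. To our knowledge, $1/2$ has remained the best guarantee for general convex bodies, for each criterion and each $\beta$.

\paragraph{Claims and hint of the contents.}
Theorem~\ref{T1} strengthens \cite[Theorem~2]{NPR} for the same algorithm, in every convex body of dimension $d\geq2$ and for every finite $\beta$. It determines the order in $\beta$ of the gain over $1/2$, and the limiting worst-case efficiency when $n$ is large but subexponential in $d$.

That gain vanishes as $\beta\to\infty$. Theorem~\ref{T2} shows that for $\beta=\infty$ a slightly perturbed greedy sequence still exceeds $1/2$, for the covering and packing radii together, with a mesh-ratio as close to 2 as desired. Its margin depends on $d$ and on the mesh-ratio allowed, but not on the body or on $n$.

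Both general margins are numerically negligible. Theorem~\ref{T3} obtains a substantial gain for large $n$ when $d\geq4$ and a single criterion is of interest: for $d=10$, say, the covering efficiency can eventually be kept above $0.9$. The constructions of Theorems~\ref{T2} and~\ref{T3} use optimal designs of fixed sizes, and we make no claim about their computational cost.

\paragraph{Paper organization.}
Section~\ref{S2} treats finite $\beta$, Section~\ref{S3} the covering and packing radii, and Section~\ref{S4} large designs. The proofs are collected in the appendix.

\paragraph{Basic definitions and notation.}
The domain $\SX\subset\RR^d$ is a convex body, that is, a compact convex set with nonempty interior. Distances are Euclidean, $\SB(x,r)$ is a closed ball and $\oplus$ is the Minkowski sum. A disc is always two-dimensional. For a finite set $\Zb$, $d(x,\Zb)$ and $d_2(x,\Zb)$ are the smallest and second smallest distances from $x$ to its points, and $\Zb$ is $s$-separated if its points are at mutual distances at least $s$. Following \cite{NPR}, for $\beta\in(0,\infty]$ and $\Zb\subset\SX$ we set
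\begin{gather*}
D_\beta(x,\Zb)=\min\{d(x,\Zb),\,\beta\,d(x,\partial\SX)\},\qquad S_\beta(\Zb)=\max_{x\in\SX}D_\beta(x,\Zb),\\
P_\beta(\Zb)=\frac12\min_{z\neq z'\in\Zb}\min\{\|z-z'\|,\,\beta\,d(z,\partial\SX)\}.
\end{gather*}
The boundary terms are omitted when $\beta=\infty$, which gives the covering radius $\CR=S_\infty$ and the packing radius $\PR=P_\infty$. The mesh-ratio is $S_\beta/P_\beta$.

Let $\Cb_n^\star$ minimize $S_\beta$ among $n$-point designs, and let $\Zb_{n+1}^\star$ maximize $P_\beta$ among $(n+1)$-point designs. For a sequence with prefixes $\Xb_n=\{x_1,\ldots,x_n\}$ and for $n\geq1$, write
\[
h_n=S_\beta(\Xb_n),\quad h_n^\star=S_\beta(\Cb_n^\star),\quad s_n=2P_\beta(\Xb_{n+1}),\quad s_n^\star=2P_\beta(\Zb_{n+1}^\star).
\]
Note the shift of index in $s_n$. The covering and packing efficiencies are
\[
\eff_S(\Xb_n)=h_n^\star/h_n,\qquad \eff_P(\Xb_{n+1})=s_n/s_n^\star.
\]

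\section{Performance guarantee for boundary-phobic coffee-house design}\label{S2}

\paragraph{A comparison between optimal designs.}
Let $\beta<\infty$. The algorithm of \cite{NPR} starts from the empty design and takes for $x_{n+1}$ any maximizer of $D_\beta(\cdot,\Xb_n)$. It satisfies $s_n=h_n$ \cite[Theorem~2]{NPR}. Thus $h_n^\star\leq h_n=s_n\leq s_n^\star$, and
\begin{equation}\label{ratio}
\min\{\eff_S(\Xb_n),\,\eff_P(\Xb_{n+1})\}\geq h_n^\star/s_n^\star.
\end{equation}
By convexity, every point of $\conv(\Zb_{n+1}^\star)$ is at distance at least $s_n^\star/\beta$ from $\partial\SX$. On the other hand, every $x\in\SX$ with $\beta\,d(x,\partial\SX)>h_n^\star$ is within $h_n^\star$ of $\Cb_n^\star$. Taking closures, we find that if $h_n^\star<s_n^\star$ then
\begin{equation}\label{cover}
\conv(\Zb_{n+1}^\star)\oplus\SB(0,\delta)\subset\bigcup_{c\in\Cb_n^\star}\SB(c,h_n^\star),\qquad \delta=\frac{s_n^\star-h_n^\star}{\beta}.
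\end{equation}
The known bound $s_n^\star\leq2h_n^\star$ only uses the fact that the $n$ balls cover the $n+1$ points. We shall also use the convex hull and the margin $\delta$. Define
\[
c(\beta)=\frac{\beta^2+4}{4+2\beta\sqrt{\beta^2+3}},
\]
the root in $(1/2,1)$ of $c^2=1/4+(1-c)^2/\beta^2$.

\begin{theorem}\label{T1}
Let $d\geq2$ and $0<\beta<\infty$. For every convex body $\SX\subset\RR^d$, every run of the boundary-phobic algorithm and every $n\geq1$, both $\eff_S(\Xb_n)$ and $\eff_P(\Xb_{n+1})$ are at least
\begin{itemize}
\item[(i)] $\dfrac12+\dfrac{\kappa}{(1+\beta)^2}$, with the absolute constant $\kappa=10^{-15}$;
\item[(ii)] $c(\beta)\sqrt{1-\tau}$, where $\tau=0$ if $n\leq d$ and $\tau=\min\{1,\sqrt{2(\log n)/d}\}$ otherwise;
\item[(iii)] $\min\Big\{\dfrac1{\sqrt3},\ \dfrac{2}{1+(1+3\sqrt3\,\beta)^{1/2}}\Big\}$, if $d=2$.
\end{itemize}
Conversely, for every $n\geq2$ there is a convex body in $\RR^d$ on which one run has $\eff_S(\Xb_n)\leq c(\beta)\,n/(n-1)$ and another has $\eff_P(\Xb_{n+1})\leq c(\beta)\,n/(n-1)$.
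\end{theorem}

As the algorithm is unchanged, its mesh-ratio is still at most 2. Part (i) follows from the next two lemmas. The first uses the convex hull in \eqref{cover} and is based on Blichfeldt's method of density functions \cite{Blichfeldt}. The second uses the margin.

\begin{lemma}[Wide sets]\label{Lwide}
If a convex set contains a finite $s$-separated set $\Zb$ and a disc of radius $10^5s$, then at least $|\Zb|$ balls of radius $0.501\,s$ are needed to cover it.
\end{lemma}

\begin{lemma}[Narrow sets]\label{Lnarrow}
Let $d\geq2$, $W\geq1$ and $0<\delta\leq1$. If a finite $1$-separated set lies within distance $W$ of a line, then its points can be moved by at most $\delta$ so as to become $\sqrt{1+A^2}$-separated, where $A=\delta/[20(W+1)]$.
\end{lemma}

\begin{remark}[Sharpness]
The equation for $c(\beta)$ gives $c(\beta)-1/2\leq\min\{1/2,1/(4\beta^2)\}\leq2/(1+\beta)^2$. Hence (i) is optimal up to the value of $\kappa$, in every dimension $d\geq2$. By (ii), the worst-case efficiency at size $n$ tends to $c(\beta)$ when $n\to\infty$ with $\log n=o(d)$, for instance along $n=10\,d$. We have $c(1/2)\simeq0.732$, $c(1)=0.625$, $c(2)\simeq0.549$ and $c(4)\simeq0.515$.
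\end{remark}

\begin{remark}[Online dispersion]
For $\beta=1$, (iii) gives an efficiency above $0.573$, that is, a competitive ratio below $1.745$ in every convex polygon. For the square, the dedicated construction of \cite{CLL} remains better.
\end{remark}

\section{Covering and packing radii}\label{S3}

When $\beta=\infty$ there is no margin, and coffee-house design can have efficiency exactly $1/2$: started at the center of a ball, it has $\eff_P(\Xb_2)=1/2$. The sequence must therefore be chosen with more care.

\begin{theorem}\label{T2}
Let $\beta=\infty$. For every $d\geq1$ and $\varepsilon>0$ there is $\gamma=\gamma(d,\varepsilon)>0$ such that every convex body $\SX\subset\RR^d$ contains a sequence satisfying, for all $n\geq1$,
\[
\eff_S(\Xb_n)\geq\frac12+\gamma,\qquad \eff_P(\Xb_{n+1})\geq\frac12+\gamma,\qquad \frac{\CR(\Xb_{n+1})}{\PR(\Xb_{n+1})}\leq2+\varepsilon.
\]
\end{theorem}

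Lemma~\ref{Lwide} deals with the sizes at which the spacing is small compared with the width of $\SX$. If $\SX$ is not very elongated, boundedly many sizes remain, and small perturbations handle them. If it is very elongated, we start with a one-dimensional sequence having unequal gaps, in the spirit of \cite{dBE,CLL}, and displace its early points at random. At each remaining size, a fixed proportion of the design then lies in the overlaps of the optimal covering, and a fixed proportion in the gaps of the optimal packing. The following lemma shows that this excludes an efficiency close to $1/2$.

\begin{lemma}[Overlaps and gaps]\label{Lslide}
Let $\SX$ have diameter $D$. Let $\Yb\subset\SX$ be an $s$-separated set of $n+1$ points, and let $\Cb$ be a set of $n$ points with $\CR(\Cb)\leq h$. Suppose that $0<w<D$ and $h+w<s/\sqrt3$. Denote by $n_1$ the number of $y\in\Yb$ with $d_2(y,\Cb)\leq h-w$, and by $n_2$ the number of $c\in\Cb$ with $d(c,\Yb)>h+w$. Then
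\[
n_1+n_2\leq\frac{2n}{w}\Big[h^2-\Big(1-\frac wD\Big)^2\frac{s^2}4\Big]^{1/2}.
\]
\end{lemma}

\section{Large designs}\label{S4}

We use the following classical facts. For a convex body $K\subset\RR^d$, as $r\to0$, the least number of balls of radius $r$ covering $K$ and the largest size of an $r$-separated subset of $K$ are respectively equivalent to
\begin{equation}\label{KT}
a_d\,\mathrm{vol}(K)\,r^{-d}\qquad\mbox{and}\qquad b_d\,\mathrm{vol}(K)\,r^{-d};
\end{equation}
see \cite{KT}. Here $b_d/a_d=2^d\Delta_d/\vartheta_d$, where $\Delta_d$ and $\vartheta_d$ are the optimal densities of packings and coverings of $\RR^d$ by equal balls. With $\sigma_d$ the simplex constant of Rogers, $\Delta_d\leq\sigma_d$ \cite{Rogers} and $\vartheta_d\geq[2d/(d+1)]^{d/2}\sigma_d$ \cite{CFR}. Therefore
\begin{equation}\label{mu}
b_d/a_d\leq\mu_d:=(2+2/d)^{d/2}.
\end{equation}
Through \eqref{ratio}, this gives coffee-house design an asymptotic efficiency of at least $\sqrt{d/(2d+2)}$, a bound that stays below $1/\sqrt2$. Other continuations have asymptotic efficiencies that tend to one with $d$.

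\begin{theorem}\label{T3}
Let $d\geq4$, $\beta\in(0,\infty]$ and $\varepsilon>0$. Set $e_0=1/2+\kappa/(1+\beta)^2$ if $\beta<\infty$, and $e_0=\min\{0.51,\,1/2+\gamma(d,1)\}$ if $\beta=\infty$. Every convex body $\SX\subset\RR^d$ contains
\begin{itemize}
\item[(a)] a sequence with $\eff_S(\Xb_n)\geq e_0$ for all $n\geq1$ and $\liminf_n\eff_S(\Xb_n)\geq \mathrm{e}^{-1/d}-\varepsilon$;
\item[(b)] a sequence with $\eff_P(\Xb_n)\geq e_0$ for all $n\geq2$ and $\liminf_n\eff_P(\Xb_n)\geq(5d)^{-1/d}$.
\end{itemize}
\end{theorem}

The two sequences are different, and no bound on their mesh-ratios is asserted. They refine different parts of $\SX$ along staggered geometric scales. This is a spatial version of randomized doubling, which produces the same constant $\mathrm{e}$ in online bidding \cite{CKNY}.

\section{Conclusions}

The 50\% guarantee is not the limit of incremental design in convex bodies of dimension $d\geq2$, whatever the value of $\beta$. For finite $\beta$, the existing algorithm already does better, by an amount whose order is now known. Two questions remain open: whether Theorem~\ref{T1}(i) holds with the constant $c(\beta)$ once $\beta$ is large enough, and whether $\gamma$ in Theorem~\ref{T2} can be taken independent of $d$.

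\appendix
\section*{Appendix}

\paragraph{Three elementary facts.}
\begin{itemize}
\item[(F1)] An open ball of radius $s/\sqrt3$ contains at most two points of an $s$-separated set. Indeed, $\sum_{i<j}\|z_i-z_j\|^2\leq3\sum_i\|z_i-c\|^2$ for any $z_1,z_2,z_3,c$.
\item[(F2)] Given two vectors, every two-dimensional subspace contains a unit vector whose inner products with both are nonnegative. Take it orthogonal to the first and choose its sign according to the second.
\item[(F3)] Let $[a,b]$ be a diameter, of length $D$, of a compact convex set $K$, and let $W$ be the largest distance from a point of $K$ to the line $ab$. Then $K$ lies between the hyperplanes orthogonal to this line at $a$ and $b$. It contains a triangle with base $[a,b]$ and height $W$. This triangle has perimeter at most $3D$, so it contains a disc of radius $W/3$.
\end{itemize}

\paragraph{Proof of Lemma~\ref{Lwide}.}
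Take $s=1$ and put the origin at the center of the disc. Let $E$ be its plane and $B_E$ the disc of radius 200 centered at $0$ in $E$. The convex set contains $0.998\,\Zb\oplus B_E$. After a dilation by $1/0.998$, it suffices to show that covering $\Zb\oplus B_E$ requires $|\Zb|$ balls of radius $\rho=0.503$.

Let $b=1/\sqrt3$, $a=1-b$ and $\varphi(t)=(\mathbf 1_{t\leq a}+\mathbf 1_{t<b})/2$. For every $x$,
\begin{equation}\label{blich}
\sum_{z\in\Zb}\varphi(\|x-z\|)\leq1.
\end{equation}
Indeed, if some $z$ is within $a$ of $x$, then all the others are at distance at least $b$. Otherwise each term is at most $1/2$, and (F1) applies.

Set $\nu^2=(a^2+b^2)/2$, so that $\nu>0.5059>\rho$. Fix a ball $\SB(c,\rho)$, and consider a point $z$ whose disc $z+B_E$ meets it. If $u_z$ is the distance from $c$ to $z+E$, the intersection has area at most
\[
\pi(\rho^2-u_z^2)\leq(\rho/\nu)^2\,\pi(\nu^2-u_z^2).
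\]
The integral of $\varphi(\|\cdot-z\|)$ over the plane $c+E$ equals
\[
\frac\pi2\big[(a^2-u_z^2)_++(b^2-u_z^2)_+\big]\geq\pi(\nu^2-u_z^2),
\]
and on that plane the integrand vanishes beyond distance $200+\rho+b$ from $c$. Summing over these $z$ and using \eqref{blich}, we see that the ball covers a total area at most
\[
(\rho/\nu)^2\,\pi\,(200+\rho+b)^2<\pi\,200^2
\]
of the discs $z+B_E$, counted with multiplicity. Their areas add up to $|\Zb|\,\pi\,200^2$. \carre

\paragraph{Proof of Lemma~\ref{Lnarrow}.}
Write the points as $z=(t,u)$, with $t$ the coordinate along the line and $\|u\|\leq W$. Put $\eta=\delta/(W+1)=20A\leq1/2$ and $L(t,u)=(t,(1+\eta)u)$. The map $L$ decreases no distance.

Call two distinct points $z,z'$ neighbors if $\|z-z'\|\leq1.1$ and $\|u-u'\|\leq0.4$. In that case $0.9\leq|t-t'|\leq1.1$. Two neighbors of $z$ on the same side of $z$ along the line would be at distance at most $(0.2^2+0.8^2)^{1/2}<1$. Each point therefore has at most one neighbor on each side, and the neighbor graph is a union of paths. Color each path alternately black and white.

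Send a white point $z$ to $Lz$. Send a black point $z$ to $Lz+Av$, where $v$ is a unit vector given by (F2) such that $\langle v,Lz-Lz'\rangle\geq0$ for each neighbor $z'$. Every point moves by at most $\eta W+A\leq\delta$, and neighbors end at distance at least $\sqrt{1+A^2}$. For any other pair,
\[
\|Lz-Lz'\|\geq\min\{1.1,\sqrt{1+0.32\,\eta}\}\geq1+\eta/8,
\]
so the final distance is at least $1+\eta/8-2A=1+A/2\geq\sqrt{1+A^2}$. \carre

\paragraph{Proof of Theorem~\ref{T1}.}
Rescale so that $s_n^\star=1$, and write $h=h_n^\star\geq1/2$, $\Zb=\Zb_{n+1}^\star$ and $K=\conv(\Zb)$. By \eqref{ratio} it is enough to bound $h$ from below. We may assume $h<1$, so that \eqref{cover} holds with $\delta=(1-h)/\beta$.

(i) We may assume $h\leq0.501$. By Lemma~\ref{Lwide}, $K$ contains no disc of radius $10^5$. By (F3), $\Zb$ then lies within $W=3\cdot10^5$ of a line. Apply Lemma~\ref{Lnarrow} with the displacement $0.499/(1+\beta)\leq\delta$, for which $A\geq8\cdot10^{-8}/(1+\beta)$. Two of the $n+1$ moved points lie in the same ball of \eqref{cover}. Hence
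\[
h\geq\tfrac12\sqrt{1+A^2}\geq\tfrac12+A^2/5\geq\tfrac12+10^{-15}/(1+\beta)^2.
\]

(ii) The $n+1$ open balls of radius $1/2$ centered on $\Zb$ are disjoint. So some $z\in\Zb$ has $a_i:=\|c_i-z\|\geq1/2$ for all $c_i\in\Cb_n^\star$. Assume $\tau<1$, the other case being trivial.

There is a unit vector $v$ with $\langle v,c_i-z\rangle\leq\tau a_i$ for all $i$. If $n\leq d$, take $v$ orthogonal to $n-1$ of the vectors $c_i-z$ and choose its sign according to the last one. If $n>d$, recall that for a unit vector $v_0$ and $0\leq t<1$, the cap $\{v:\langle v,v_0\rangle\geq t\}$ has normalized measure at most $\exp(-dt^2/2)$ \cite[Lemma~2.2]{Ball}. For $t>\tau$, $n$ such caps cannot cover the sphere, and we let $t\downarrow\tau$.

By \eqref{cover}, for some $i$,
\[
h^2\geq\|z+\delta v-c_i\|^2\geq a_i^2+\delta^2-2\tau a_i\delta\geq(1-\tau)(1/4+\delta^2).
\]
If $h<c(\beta)$, then $1/4+\delta^2>c(\beta)^2$. In all cases $h\geq c(\beta)\sqrt{1-\tau}$.

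(iii) Suppose that $h$ is smaller than both numbers in the minimum. Let $H=(3\sqrt3/2)h^2$ be the area of the regular hexagon inscribed in a circle of radius $h$. The two assumptions read $H<\sqrt3/2$ and $\delta>H/2$.

Let $\mathcal A$ and $\mathcal P$ be the area and perimeter of $K$, the perimeter of a segment being twice its length. Oler's inequality \cite{Oler} says that a $1$-separated subset of $K$ has at most $(2/\sqrt3)\mathcal A+\mathcal P/2+1$ points. Thus $nH\leq\mathcal A+\delta\mathcal P$. The inequality of Bambah and Rogers \cite{BR} says that a planar convex body covered by $n$ discs of radius $h$ has area at most $(n-1)H+\pi h^2$. Applied to \eqref{cover}, it gives
\[
\mathcal A+\delta\mathcal P+\pi\delta^2\leq(n-1)H+\pi h^2.
\]
Hence $\pi\delta^2\leq\pi h^2-H$, and $\delta<0.42\,h$. This contradicts $\delta>H/2\geq(3\sqrt3/8)\,h>0.64\,h$.

\emph{The converse.} Let $I$ be a segment of length $n$ and $\SX=I\oplus\SB(0,1/\beta)$. Then $\beta\,d(x,\partial\SX)=1-\beta\,d(x,I)$ on $\SX$. Since $D_\beta\leq1$, any $1$-separated subset of $I$ is the beginning of a run.

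Let $\mathbf U$ and $\mathbf V$ consist respectively of $n+1$ and $n$ equally spaced points of $I$, endpoints included. Their spacings are $1$ and $g=n/(n-1)$. With $t=d(x,I)$,
\[
D_\beta(x,\mathbf V)\leq\min\{(g^2/4+t^2)^{1/2},\,1-\beta t\}\leq g\,c(\beta),
\]
as one sees by comparing $t$ with $[1-c(\beta)]/\beta$. Thus $h_n^\star\leq S_\beta(\mathbf V)\leq g\,c(\beta)$, while $\mathbf U$ shows that $s_n^\star=1$. A run starting with $\mathbf U$ has $h_n=1$. A run starting with $\mathbf V$ has $s_n=h_n\leq g\,c(\beta)$. \carre

\paragraph{Proof of Lemma~\ref{Lslide}.}
Let $\tau=w/D$, and let $p$ be uniformly distributed on a diameter of $\SX$. For $y\in\Yb$, the point $y(p)=(1-\tau)y+\tau p$ belongs to $\SX$ and is within $w$ of $y$. We count the pairs $(y,c)$ with $y(p)\in\SB(c,h)$. Counted by $y$, there are always at least $n+1+n_1$ of them.

A center $c$ can only be paired with points of $\Yb\cap\SB(c,h+w)$. There is no such point for $n_2$ of the centers, and there are at most two for the others, by (F1). Suppose that there are two, $y$ and $y'$. Both pairs occur only if $\tau p$ lies in the two balls of radius $h$ centered at $c-(1-\tau)y$ and $c-(1-\tau)y'$. Their intersection is contained in a ball of radius
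\[
R=[h^2-(1-\tau)^2s^2/4]^{1/2},
\]
which is real because $h\geq s/2$. As $\tau p$ is uniform on a segment of length $w$, this has probability at most $2R/w$. Taking expectations gives $n+1+n_1\leq n-n_2+2nR/w$. \carre

\paragraph{Proof of Theorem~\ref{T2}.}
Let $\theta=\min\{10^{-3},\varepsilon/3\}$. Every sequence constructed below satisfies
\begin{equation}\label{relaxed}
s_n\geq(1-\theta)\,h_n\qquad(n\geq1),
\end{equation}
so its mesh-ratios $2h_{n+1}/s_n$ are at most $2/(1-\theta)\leq2+\varepsilon$. All constants depend only on $d$ and $\theta$.

\medskip
\emph{Step 1: the interval.} On $[0,1]$, take $t_1=2/5$, $t_2=1$, $t_3=0$, and then always bisect a longest gap. This is a coffee-house sequence. Its covering radii are $\bar h_1=0.6$, $\bar h_2=0.4$ and, for $k\geq0$,
\[
\bar h_n=0.3\cdot2^{-k}\quad(2\cdot2^k<n\leq3\cdot2^k),\qquad
\bar h_n=0.2\cdot2^{-k}\quad(3\cdot2^k<n\leq4\cdot2^k).
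\]
The smallest gap between $t_1,\ldots,t_{n+1}$ is $\bar h_n$, and
\begin{equation}\label{base}
0.6\leq n\,\bar h_n\leq0.9.
\end{equation}
Since $h_n^\star=1/(2n)$ and $s_n^\star=1/n$, both efficiencies are at least $5/9$. This settles $d=1$.

\medskip
\emph{Step 2: critical sizes.} Let $d\geq2$. Apply (F3) to $\SX$, rescale so that $W=1$, and take coordinates in which the diameter is $[0,De_1]$. Then $D\geq1$ and $\SX$ lies in the cylinder of radius 1 with this axis. Moreover $\SX$ contains a disc of radius $1/3$ and, in the plane of the triangle, the rectangle $[D/4,3D/4]\times[0,1/4]$. We have
\begin{equation}\label{cyl}
\frac D{2n}\leq h_n^\star\leq\frac D{2n}+1,\qquad \frac Dn\leq s_n^\star\leq 2h_n^\star.
\end{equation}

Call $n$ \emph{critical} if $s_n^\star>r_-:=10^{-5}/3$. A comparison of volumes shows that critical sizes satisfy $n\leq CD$ for a constant $C$. If $n$ is not critical, Lemma~\ref{Lwide} gives $h_n^\star>0.501\,s_n^\star$. By \eqref{relaxed}, both $h_n^\star/h_n$ and $s_n/s_n^\star$ are then at least $(1-\theta)h_n^\star/s_n^\star>0.5004$. It remains to treat the critical sizes.

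\medskip
\emph{Step 3: long bodies.} Assume $D\geq D_0$, where the constant $D_0$ is large enough for all the requirements of this step. Set
\[
\lambda=\theta/10,\qquad r_+=11/\lambda,\qquad \ell=2r_++1,\qquad m=\lfloor\lambda^2D/100\rfloor.
\]
Choose $M$ of the form $2^{k+1}+1$ with $\lambda D/10\leq M\leq\lambda D/5$. Then $m\leq M$.

\emph{The sequence.} For each $i\leq m$ with $t_i\in[1/3,2/3]$, draw $x_i$ independently and uniformly in the slice
\[
\SX_i=\{x\in\SX:\ Dt_i\leq\langle x,e_1\rangle\leq Dt_i+\ell\}.
\]
By \eqref{base} there are at least $m/6$ such indices. For the other $i\leq m$, set $x_i=Dt_ie_1$. Let $\Psi:[0,1]\to\SX$ be the piecewise affine map with nodes $\Psi(t_i)=x_i$, $i\leq m$. Put $x_n=\Psi(t_n)$ for $n\leq M$, and continue with the coffee-house rule.

\emph{Sizes $n<M$.} For $i\leq m$, the displacement $\|x_i-Dt_ie_1\|$ is at most $\ell+2\leq23/\lambda$. The numbers $Dt_i$, $i\leq m$, are at least $0.6D/m\geq60/\lambda^2$ apart. Therefore
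\[
(1-\lambda)D|t-t'|\leq\|\Psi(t)-\Psi(t')\|\leq(1+\lambda)D|t-t'|.
\]
The curve $\Psi$ joins $0$ to $De_1$, so every point of $\SX$ is within distance 2 of it. As $D\bar h_n\geq3/\lambda$ for $n\leq M$, we get
\[
h_n\leq(1+2\lambda)D\bar h_n\quad(n\leq M),\qquad s_n\geq(1-\lambda)D\bar h_n\quad(n<M).
\]
This gives \eqref{relaxed} for $n<M$. For these $n$, \eqref{cyl} gives $s_n^\star\leq(1+\lambda)D/n$, and both efficiencies exceed $0.55$ by \eqref{base} and \eqref{cyl}.

Since $\bar h_M=(3/4)\bar h_{M-1}$, we also have $h_M<s_{M-1}$. The coffee-house rule then yields
\begin{equation}\label{exact}
s_n=h_n\qquad(n\geq M).
\end{equation}
From now on $n\geq M$ is critical, so that $r_-<s_n^\star\leq2h_n^\star\leq r_+$.

\emph{Gaps in a rectangle.} Let $u=r_-/60$ and $\sigma=u^2/(2r_+)$. We claim that if $\Yb$ is a finite $s$-separated set with $r_-/2\leq s\leq r_+$, then any rectangle $Q$ with sides $r_++1$ and $1/4$ contains a point at distance at least $s/2+\sigma$ from all points of $\Yb$.

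The long midline of $Q$, shortened by $u$ at each end, is connected and longer than $s$. It therefore contains a point $x$ outside the disjoint open balls of radius $s/2$ centered on $\Yb$. By (F1), at most two points $y\in\Yb$ are within $s/2+2u<s/\sqrt3$ of $x$. By (F2), choose a unit vector $v$ parallel to $Q$ with $\langle v,x-y\rangle\geq0$ for these points. Then $x+uv\in Q$ is at distance at least $(s^2/4+u^2)^{1/2}\geq s/2+\sigma$ from them, and at least $s/2+u$ from the others. This proves the claim.

\emph{Gaps and overlaps in a slice.} Each slice $\SX_i$ contains the rectangle
\[
Q_i=[Dt_i+r_+/2,\ Dt_i+3r_+/2+1]\times[0,1/4].
\]
The claim provides $p\in Q_i$ with $d(p,\Zb_{n+1}^\star)\geq s_n^\star/2+\sigma$. It also shows that the points of $\Cb_n^\star$ within $h_n^\star$ of $Q_i$ are not $(2h_n^\star-\sigma)$-separated, since their balls of radius $h_n^\star$ cover $Q_i$. Let $q$ be the midpoint of two of them at distance less than $2h_n^\star-\sigma$. Then $d_2(q,\Cb_n^\star)\leq h_n^\star-\sigma/2$. Also, $q$ lies in $\SX$ and within $r_+/2$ of $Q_i$, so $q\in\SX_i$.

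The slice $\SX_i$ is convex with diameter at most $\ell+2$. Shrinking it about any given one of its points shows that $x_i$ falls within $\sigma/4$ of that point with probability at least $\pi_0=[\sigma/(4\ell+8)]^d$. Thus each of the two conditions
\begin{equation}\label{good}
d_2(x_i,\Cb_n^\star)\leq h_n^\star-\sigma/4,\qquad d(x_i,\Zb_{n+1}^\star)\geq s_n^\star/2+\sigma/4
\end{equation}
holds with probability at least $\pi_0$ for each random $x_i$.

By Hoeffding's inequality, for a given $n$ and a given condition, the probability that fewer than $\pi_0m/12$ indices satisfy it is at most $\exp(-\pi_0^2m/12)$. For large $D_0$ we have $2CD\exp(-\pi_0^2m/12)<1$. We can therefore fix a realization in which, for every critical $n\geq M$, each condition in \eqref{good} holds for at least $\pi_0m/12\geq\alpha n$ indices $i\leq m$. Here $\alpha=\pi_0\lambda^2/(2400\,C)$.

\emph{Critical sizes $n\geq M$.} Let $w=\sigma/8$ and $0<\gamma\leq\min\{0.01,\,w/r_+\}$. Recall \eqref{exact}.
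\begin{itemize}
\item If $h_n^\star/h_n<1/2+\gamma$, apply Lemma~\ref{Lslide} with $\Yb=\Xb_{n+1}$, $s=s_n$, $\Cb=\Cb_n^\star$ and $h=h_n^\star$. The first condition in \eqref{good} gives $n_1\geq\alpha n$.
\item If $s_n/s_n^\star<1/2+\gamma$, apply it with $\Yb=\Zb_{n+1}^\star$, $s=s_n^\star$, $\Cb=\Xb_n$ and $h=h_n$. Since $h+w<s/2+\sigma/4$, the second condition gives $n_2\geq\alpha n$.
\end{itemize}
In both cases $r_-/2\leq s\leq r_+$ and $h<(1/2+\gamma)s$, so the hypothesis $h+w<s/\sqrt3$ holds. The lemma gives
\[
\alpha\leq(2r_+/w)\,(2\gamma+w/D)^{1/2}.
\]
This is false once the constant $\gamma$ is small enough and $D_0$ is large enough. The theorem is proved for $D\geq D_0$.

\medskip
\emph{Step 4: short bodies.} Assume $D<D_0$. All critical sizes are at most $N=\lceil CD_0\rceil$. For $n\leq N$, the functions
\[
F_n(x)=h_n^\star-d(x,\Cb_n^\star),\qquad G_n(x)=d_2(x,\Zb_{n+1}^\star)-s_n^\star/2
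\]
are nonnegative and 1-Lipschitz on $\SX$. Set $u_0=\theta/(2N)$. By \eqref{cyl}, $u_0\leq\theta h_n^\star$ and $u_0\leq\theta s_n^\star/2$ for $n\leq N$.

Let $f$ be one of these $2N$ functions and $0<u\leq u_0$. A point $x\in\SX$ with $f(x)<u/2$ can be moved by $u$, within $\SX$, to a point where $f\geq u/2$. For $F_n$, move it towards its nearest point in $\Cb_n^\star$. For $G_n$, its nearest point $z\in\Zb_{n+1}^\star$ is at distance between $(s_n^\star-u)/2$ and $(s_n^\star+u)/2$. After a move towards $z$, this distance is at most $(s_n^\star-u)/2$, so all other points of $\Zb_{n+1}^\star$ are at distance at least $(s_n^\star+u)/2$.

Treat the $2N$ functions in turn, with step $4^{-j}u$ for the $j$th. The moves after the $j$th add up to at most $4^{-j}u/3$. Hence every point of $\SX$ is within $u$ of a point of $\SX$ at which all the functions are at least $\eta u$, where $\eta=16^{-N}/6$.

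Put $u_k=(\eta/2)^ku_0$. For $k\leq N+1$, choose $x_k$ such that all the functions are at least $\eta u_k=2u_{k+1}$ at $x_k$ and, if $k\geq2$, such that $x_k$ is within $u_k$ of a point farthest from $\Xb_{k-1}$. Then
\begin{equation}\label{near}
d(x_k,\Xb_{k-1})\geq h_{k-1}-u_k\geq(1-\theta)h_{k-1}\qquad(2\leq k\leq N+1).
\end{equation}
Continue with the coffee-house rule, so that \eqref{relaxed} holds.

Let $n\leq N$. Two points $x_i,x_j$ with $i<j\leq n+1$ have a common nearest point in $\Cb_n^\star$, so $\|x_i-x_j\|\leq2h_n^\star-2u_{i+1}$. By \eqref{near},
\[
h_n\leq h_{j-1}\leq2h_n^\star-2u_{i+1}+u_j\leq2h_n^\star-u_{N+1}.
\]
Next let $2\leq j\leq n+1$, and assign to each $x_i$, $i<j$, a nearest point in $\Zb_{n+1}^\star$. Some $z\in\Zb_{n+1}^\star$ is not assigned, and it satisfies
\[
\|z-x_i\|\geq d_2(x_i,\Zb_{n+1}^\star)\geq s_n^\star/2+2u_j\qquad(i<j).
\]
Thus $h_{j-1}\geq s_n^\star/2+2u_j$, and \eqref{near} gives $d(x_j,\Xb_{j-1})\geq s_n^\star/2+u_j$. Hence $s_n\geq s_n^\star/2+u_{N+1}$. As all distances are at most $D_0$, both efficiencies are at least $1/2+u_{N+1}/(2D_0)$. Taking for $\gamma$ the smallest of the gains obtained completes the proof. \carre

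\paragraph{Proof of Theorem~\ref{T3}.}
Take $\mathrm{vol}(\SX)=1$ and write $a=a_d$, $b=b_d$. The convex sets $\SX^{(r)}=\{x\in\SX:\beta\,d(x,\partial\SX)\geq r\}$, equal to $\SX$ if $\beta=\infty$, exhaust the interior of $\SX$ as $r\downarrow0$. By monotonicity, \eqref{KT} remains valid when a convex body $K\subset\SX$ is replaced by $K\cap\SX^{(r)}$, and
\[
h_n^\star\sim(a/n)^{1/d},\qquad s_n^\star\sim(b/n)^{1/d}.
\]

Start with the sequence of Theorem~\ref{T1} or Theorem~\ref{T2}. Its efficiencies are at least $e_0$, and $s_n=h_n$ for all large $n$. Stop it at a large size $n_0$ and put $r=h_{n_0}$. Then $2P_\beta(\Xb_{n_0})\geq r$, so $n_0\leq(1+o(1))\,b\,r^{-d}$. Below, $J$ is a large integer fixed before $n_0$. Unless stated otherwise, $o(1)$ refers to $r\to0$ and is uniform in the stage $k$. Since $e_0\leq0.51$, the bound at all sizes follows if the efficiency exceeds $0.51$ for $n>n_0$.

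\medskip
(a) Cut $\SX$ by parallel hyperplanes into $J$ pieces of equal volume, and set $R_k=r\,\mathrm{e}^{-k/(Jd)}$. At stage $k\geq1$, append the centers, taken in $\SX$, of a smallest covering of piece $k$ (modulo $J$) by balls of radius $R_k$.

During stage $k$ we have $h_n\leq R_{(k-J)_+}$. Indeed $h_n\leq r$ always, and for $k>J$ the preceding $J$ stages have covered all pieces. Summing \eqref{KT} over the stages gives
\[
n\leq(1+o(1))\big[b\,r^{-d}+a\,A_JR_k^{-d}\big],\qquad A_J=\frac1{J(1-\mathrm{e}^{-1/J})}.
\]
By \eqref{mu},
\[
\eff_S(\Xb_n)^{-d}\leq(1+o(1))\,\frac{n\,h_n^d}{a}\leq(1+o(1))\big[\mu_d\,\mathrm{e}^{-(k-J)_+/J}+\mathrm{e}\,A_J\big].
\]
Now $A_J\to1$ as $J\to\infty$, and $\mu_d+\mathrm{e}\leq2.5^{d/2}+\mathrm{e}<1.75^d$ for $d\geq4$. Taking first $J$ and then $n_0$ large, the efficiency exceeds $0.51$ at every stage, and its lower limit is at least $\mathrm{e}^{-1/d}-\varepsilon$.

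\medskip
(b) Cut $\SX$ by parallel hyperplanes into a piece $K_0$ of volume $1/2$ and pieces $K_1,\ldots,K_J$ of volume $1/(2J)$. Set $R_k=r\,4^{-k/J}$. At stage $k\geq1$, call $x$ admissible if $D_\beta(x,\Xb)\geq R_k$, where $\Xb$ is the current design. First append admissible points of $K_0$, one at a time, until none remains. Then, with $j\in\{1,\ldots,J\}$ congruent to $k$ modulo $J$, take a largest $R_k$-separated subset of $K_j\cap\SX^{(R_k)}$ and append its admissible points.

Let $n_k$ be the size after stage $k$. Throughout that stage $2P_\beta\geq R_k$, so
\begin{equation}\label{pack}
\eff_P(\Xb_n)^d\geq(1-o(1))\,4^{-d/J}\,n_{k-1}R_{k-1}^d/b\qquad(n_{k-1}<n\leq n_k).
\end{equation}
For every $k\geq0$, the balls of radius $R_k$ centered on $\Xb_{n_k}$ cover $K_0\cap\SX^{(R_k)}$. Hence $n_kR_k^d\geq(1-o(1))\,a/2$. For $d\geq4$ we have $(2\mu_d)^{-1/d}>0.53$, so \eqref{mu} and \eqref{pack} give an efficiency above $0.51$ when $J$ and $n_0$ are large.

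Now fix $J$ and $r$, and let $o(1)$ refer to $k\to\infty$; \eqref{pack} holds in this sense too. The separated set used at stage $k$ has $m_k\sim bR_k^{-d}/(2J)$ points. Each point already in the design makes at most $3^d$ of them inadmissible, by a comparison of volumes. The design points that can do so are of three kinds.
\begin{itemize}
\item The $n_0$ initial points.
\item Points appended earlier for $K_j$. They are $4R_k$-separated, so there are at most $(1+o(1))\,4^{-d}m_k$ of them.
\item Points appended for other pieces and lying within $R_k$ of a cutting hyperplane. They are $R_k$-separated, so there are $O(R_k^{1-d})$ of them.
\end{itemize}
Hence $n_k-n_{k-1}\geq[1-(3/4)^d-o(1)]\,m_k$. Summing over the stages,
\[
\liminf_{k\to\infty}\frac{n_kR_k^d}{b}\geq\frac{1-(3/4)^d}{2J(1-4^{-d/J})}\geq\frac{1-(3/4)^4}{2d\log4}>\frac{0.24}{d}.
\]
If $J$ is large enough that $4^{-d/J}\geq5/6$, then \eqref{pack} gives $\liminf_n\eff_P(\Xb_n)^d\geq1/(5d)$. \carre

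\end{document}
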